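# On Attaining the Maximum Sensor Network Lifetime under Connectivity and Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelines, tunnels and bridges are often monitored by wireless sensor networks (WSNs) whose batteries cannot be replaced. Under compressive data gathering, the sensors awake in a timeslot must form a connected network with the sinks and must number at least $M$. For $N$ sensors on a line with a common range, Du, Gkatzikis, Fischione and Xiao stated that an energy balancing rule is asymptotically optimal and attains half of the maximum lifetime $T_{\max}$. We solve this problem exactly: $T_{\max}$ has a closed form, and an optimal schedule can be found with $O(N)$ operations. We then relax the geometric assumptions. With unequal ranges, or in a narrow strip, the problem becomes strongly NP-hard, but lifetime $\max\{\lfloor 3T_{\max}/4\rfloor,\,T_{\max}-N+1\}$ is attainable in polynomial time. On arbitrary graphs we obtain ratio $1/(6\rho)$, where $\rho$ is the largest battery divided by the smallest, and we show that exceeding $1/\rho$ is NP-hard for every integer $\rho\ge2$.

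## I. Introduction

A densely deployed WSN can outlive its individual batteries by letting most sensors sleep. Nearby measurements are correlated, so compressive sensing can reconstruct the monitored field from a limited number of readings. The sensors that stay awake must supply enough readings, and they must also carry them to the sinks.

Du et al. [1] studied the resulting scheduling problem for sensors on a line with a common transmission range. Their rule prefers sensors with large normalized residual energy. Their main theorems state that it is asymptotically optimal as batteries grow and that its approximation ratio is $1/2$. They examined unequal ranges by simulation and left two-dimensional networks open.

This paper closes the gap to the optimum in their setting and gives guarantees outside it. The main results are the following.

- **Line, common range.** We give a formula for the maximum lifetime and a linear-time algorithm that attains it on every instance (Theorem 1 in Section IV-A). The ratio $1/2$ becomes $1$, for all battery sizes.
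- **Strips and unequal ranges.** We attain $\lfloor3T_{\max}/4\rfloor$ while losing at most $N-1$ timeslots (Theorem 2 in Section IV-B). Dropping either assumption of [1] makes exact optimization strongly NP-hard (Theorem 3).
- **Arbitrary networks.** The best polynomial-time ratio is $\Theta(1/\rho)$ unless P = NP (Theorem 4 in Section IV-C). In particular, comparable batteries admit a constant ratio in every two- or three-dimensional deployment.

Section II reviews earlier work and Section III sets up the model. Section IV contains the algorithms and their analysis, Section V gives examples, and Section VI concludes. The lemmas are proved in the appendices.

## II. Related Work

### A. Lifetime maximization by flows and energy balancing

Without a cardinality constraint, lifetime maximization often reduces to maximum flow. Kumar et al. [2] use this approach for barrier coverage, and Bagaria et al. [3] use it for coverage of a line. A maximum flow, however, does not control the number of sensors on each route.

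For the problem with both constraints, we know of no guarantees beyond those stated in [1]. Our proofs do not use those guarantees. Indeed, Section V shows that the rule of [1] can fall below $1/2$ when $M\ge3$.

Our optimal schedule applies McNaughton's wrap-around rule [4] to capped energies, taken in their order along the line. Once connectivity is expressed by interval constraints, its existence can also be viewed as an instance of integer decomposition for totally unimodular systems [5]. For a common range, the ordering property of strips that we use is due to Breu [6].

### B. Packing of connected sets

Connected dominating sets have been packed in interval graphs [7] and, fractionally, in node-capacitated graphs [8]. Casel et al. [9] study disjoint connected sets of prescribed weight. The former problems have no size requirement, and the latter sets need not join two sinks.

Our algorithm for arbitrary graphs uses the confluent flow operations of Chen et al. [10], to whom Lemma 6 is essentially due. Contractions that preserve a global invariant also underlie the recent algorithm for Győri–Lovász partitions [11]. Our final grouping step is the next-fit rule for bin covering [12]. The additional ingredient here is an invariant that preserves sink-to-sink paths while large connected sets are collected.

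## III. Problem Formulation and Preliminaries

The network is an undirected graph $\mathcal G$ with sensors $v_1,\dots,v_N$ and grid-powered sinks $s_l=v_0$ and $s_r=v_{N+1}$. Sensor $v_i$ can be active in at most $E_i$ timeslots, where $E_i$ is a positive integer given in binary. Table I lists the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $M$ | required number of active sensors, $1\le M\le N$ |
| $E(W)$ | total energy of a set $W$ of sensors |
| $E_{(1)}\ge\dots\ge E_{(N)}$ | the energies in sorted order |
| $\rho$ | $E_{\max}/E_{\min}$ |
| $T_{\max}$ | maximum lifetime |
| $\kappa,\ \beta,\ U$ | flow bound, energy bound, and their minimum |

The setting of [1] consists of the first two assumptions below. Each theorem says which assumptions it needs.

**Assumption 1.** Two nodes are linked exactly when their distance is at most a common range $r$.

**Assumption 2.** The nodes $v_0,\dots,v_{N+1}$ lie on a line in this order.

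**Assumption 3.** If $i<j<l$ and $v_i$ is linked to $v_l$, then $v_j$ is linked to $v_i$ or to $v_l$.

**Remark 1.** With unequal ranges $r_i$, we link $v_i$ and $v_j$ when their distance is at most $\max\{r_i,r_j\}$. This is the undirected graph underlying the directed links of [1]. Under other link models Assumption 3 may fail, but Theorem 4 still applies.

### A. Lifetime maximization problem

**Definition 1 (Profile).** A set $S$ of sensors is a *profile* if $S\cup\{s_l,s_r\}$ induces a connected graph. It is *feasible* if, in addition, $|S|\ge M$.

The problem of [1] is to find a longest sequence $S_1,\dots,S_T$ of feasible profiles such that

$$|\{t:v_i\in S_t\}|\le E_i\quad\text{for all }i. \tag{1}$$

We assume that a feasible profile exists. Equivalently, the sinks lie in one component of $\mathcal G$, and this component has at least $M$ sensors. Lifetime $1$ is then trivially attainable. Long schedules are described by activity intervals or by profiles with multiplicities.

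### B. An upper bound on the lifetime

Let $\kappa$ be the largest number of $s_l$–$s_r$ paths, with repetition allowed, that use each $v_i$ at most $E_i$ times. This is a maximum flow value, and it is infinite if the sinks are linked. Let $\beta$ be the largest integer $T\ge0$ satisfying

$$\sum_{i=1}^N\min\{E_i,T\}\ge MT, \tag{2}$$

and put $U=\min\{\kappa,\beta\}$.

**Lemma 1.** In every network, $T_{\max}\le U$. Inequality (2) holds for all integers $0\le T\le\beta$, and

$$\beta=\min_{0\le h<M}\left\lfloor\frac{E_{(h+1)}+\dots+E_{(N)}}{M-h}\right\rfloor .$$

The value $\beta$ can be computed with $O(N)$ arithmetic operations.

*Proof:* See Appendix A. ∎

### C. Connectivity in line-shaped networks

For $0\le j\le N$, a link $v_iv_l$ *crosses gap* $j$ if $i\le j<l$.

**Lemma 2.**

(a) Under Assumption 3, $S$ is a profile if and only if every gap is crossed by a link within $S\cup\{s_l,s_r\}$. In particular, supersets of profiles are profiles.

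(b) Let the nodes lie in Euclidean space, numbered by their first coordinate, with arbitrary ranges $r_i\ge r$. If their projections on the remaining coordinates have diameter at most $\sqrt3\,r/2$, then Assumption 3 holds.

*Proof:* See Appendix B. ∎

Thus Assumption 3 covers lines, strips and tunnels of width up to $\sqrt3/2$ times the smallest range.

## IV. Performance Analysis of the Activation Schedules

### A. An optimal schedule on the line

Suppose that Assumptions 1 and 2 hold. For each $i\in\{0,\dots,N\}$ such that $v_i$ is not linked to $s_r$, define the *window*

$$W_i=\{v_j: j>i,\ v_j\text{ is linked to }v_i\}.$$

Each window consists of consecutive sensors. A minimum over no windows is taken to be infinite.

**Algorithm 1: Balancing of capped energies**

1. Set $T=\min\{\beta,\min_iE(W_i)\}$.
2. Set $e_i=\min\{E_i,T\}$, $c_0=0$ and $c_i=c_{i-1}+e_i$.
3. Activate $v_i$ in timeslots $c_{i-1}+1,\dots,c_i$, taken modulo $T$.

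**Theorem 1.** Under Assumptions 1 and 2,

$$T_{\max}=U=\min\left\{\min_iE(W_i),\ \min_{0\le h<M}\left\lfloor\frac{E_{(h+1)}+\dots+E_{(N)}}{M-h}\right\rfloor\right\}.$$

Algorithm 1 attains this lifetime with $O(N)$ arithmetic operations.

*Proof:* Every $s_l$–$s_r$ path meets every window $W_i$. Indeed, it has a link $v_av_b$ with $a\le i<b$, and $v_b$ is no farther from $v_i$ than from $v_a$. Hence $\kappa\le\min_iE(W_i)$. By Lemma 1, $T_{\max}\le U\le T$, where $T$ is the value in Step 1.

Conversely, a set that meets every window is a profile. In such a set, each active sensor, and also $s_l$, is linked to $s_r$ or to an active sensor of larger index. All of them therefore reach $s_r$.

We now check the schedule.

- *Energy.* Since $e_i\le T$, sensor $v_i$ is active in exactly $e_i\le E_i$ distinct timeslots.
- *Cardinality.* By (2), $c_N\ge MT$, so each residue modulo $T$ occurs at least $M$ times in $1,\dots,c_N$. These occurrences belong to different sensors, because $e_i\le T$.
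- *Connectivity.* Let $W=\{v_a,\dots,v_b\}$ be a window. Either some sensor in $W$ has $e_i=T$, or $c_b-c_{a-1}=E(W)\ge T$. In both cases $c_{a-1}+1,\dots,c_b$ contains every residue. Thus $W$ has an active sensor in every timeslot.

So lifetime $T$ is attained. Both ends of $W_i$ are nondecreasing in $i$, so one scan computes all $E(W_i)$. Lemma 1 supplies $\beta$, and the output is one cyclic interval per sensor. ∎

**Remark 2.** Each sensor is awake for a share of the lifetime proportional to its capped energy. Balancing energy in this sense is therefore exactly optimal. It also follows that the NP-hardness quoted in [1] does not apply under Assumptions 1 and 2, unless P = NP.

### B. Strips and unequal ranges

Outside the setting of Theorem 1, some routes may be forced to use far more than $M$ sensors. We deal with this by discarding the largest quarter of the profiles and redistributing their energy.

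**Lemma 3.** Under Assumption 3, a schedule of lifetime $\lfloor3U/4\rfloor$ exists and can be found in time polynomial in $U$ and the input size.

*Proof:* See Appendix C. ∎

For long lifetimes, the standard rounding of a basic linear programming solution is more accurate.

**Lemma 4.** Under Assumption 3, a schedule of lifetime at least $T_{\max}-N+1$ can be found in polynomial time.

*Proof:* See Appendix D. ∎

**Theorem 2.** Under Assumption 3, a polynomial-time algorithm attains lifetime at least

$$\max\{1,\ \lfloor3T_{\max}/4\rfloor,\ T_{\max}-N+1\}.$$

If all energies are multiplied by a positive integer $\eta$, its ratio is at least $1-(N-1)/\eta$.

*Proof:* Compute the trivial schedule and the schedule of Lemma 4. If $U\le6N$, also compute that of Lemma 3. Return the longest.

For $U\le6N$, the bound follows from $U\ge T_{\max}$. For $U>6N$, Lemma 3 implies $T_{\max}\ge4N$, and hence $T_{\max}-N+1\ge3T_{\max}/4$. After scaling, $T_{\max}\ge\eta$, which gives the last claim. ∎

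**Remark 3.** The constant in Lemma 3 is best possible. Join the sinks by a path of $2M-1$ sensors, add one sensor linked to all nodes, and give every sensor energy $u$. Then $U=2u$. All but at most $u$ timeslots need the entire path, so counting energy gives $T_{\max}\le u+uM/(2M-1)$. The ratio of this bound to $U$ tends to $3/4$.

We next show that exactness is lost when either assumption is dropped. For $q\ge2$ and $a\ge1$, a *$(q,a)$-gadget* joins two end nodes by two internally disjoint paths, possibly with further links. The *short lane* has some number $n$ of sensors of energy $q-1$, and the *long lane* has $n+a$ sensors of energy $1$. We require the following property: if the gadget connects its ends in each of $q$ timeslots, then one timeslot activates the whole long lane and the others activate the whole short lane.

In a *chain* of gadgets, the outer ends are the sinks, and consecutive gadgets share an end, which is a sensor of energy $q$. There are no other links between gadgets.

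**Lemma 5.** Given $q,a_1,\dots,a_m$ in unary, a chain of $(q,a_j)$-gadgets can be constructed in polynomial time in each of the following settings:

(i) on a line, with unequal ranges;

(ii) with common range $1$, in a strip of any fixed positive width.

*Proof:* See Appendix E. ∎

**Theorem 3.** Computing $T_{\max}$ is strongly NP-hard in each of settings (i) and (ii).

*Proof:* We reduce from 3-Partition, which is strongly NP-complete [13]. It asks whether $m=3q$ integers $a_j\in(L/4,L/2)$ with sum $qL$ can be split into $q$ groups of sum $L$.

Build the chain of Lemma 5, with $n_j$ sensors in the $j$th short lane, and set $M=m-1+\sum_jn_j+L$. A sequence of $q$ profiles satisfying (1) amounts to assigning each long lane to one timeslot, and it exhausts every sensor. A timeslot that receives the long lanes indexed by $J$ has

$$m-1+\sum_jn_j+\sum_{j\in J}a_j$$

active sensors. Thus $T_{\max}\ge q$ exactly when the desired partition exists. ∎

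### C. Arbitrary networks

We now make no assumption on $\mathcal G$. The algorithm grows disjoint connected sets one node at a time, guided by a flow.

Consider a digraph with *terminals*, which have no outgoing arcs. In a *flow*, each nonterminal $v$ injects an amount $b_v\ge0$, and its outflow equals its inflow plus $b_v$. Each nonterminal has outflow at most $1$, and each terminal has inflow at most $1$. The *value* is $\sum_vb_v$.

**Lemma 6 (after [10]).** Given a rational flow of positive value, one can find in polynomial time a flow with the same injections in which some node has positive outflow and sends all of it along one arc to a terminal.

*Proof:* See Appendix F. ∎

**Lemma 7.** If $k\ge1$ is an integer and $4k-2\le T_{\max}/E_{\max}$, then $k$ pairwise disjoint feasible profiles can be found in polynomial time.

*Proof:* See Appendix G. ∎

For the matching limitation we use a theorem of Guruswami and Lee [14]; see also [15, Sec. 1.1]. For every fixed $K\ge2$, it is NP-hard to distinguish the following two cases for a $2K$-uniform hypergraph:

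- some $K$-colouring of the vertices puts all $K$ colours in every hyperedge;
- every 2-colouring leaves a monochromatic hyperedge.

**Theorem 4.**

(a) On every graph, a polynomial-time algorithm attains lifetime greater than

$$\max\left\{\frac{T_{\max}}{6\rho},\ \frac{T_{\max}}{4\rho}-\frac{E_{\min}}2\right\}.$$

(b) For every fixed integer $K\ge2$, attaining lifetime greater than $T_{\max}/K$ on all instances with $\rho=K$ is NP-hard.

*Proof:* (a) Run the procedure of Lemma 7 for $k=1,\dots,N$. Let $k^*$ be the largest number of disjoint feasible profiles obtained, using the trivial profile if every run fails. Since $T_{\max}/E_{\max}\le N$, the lemma gives

$$T_{\max}/E_{\max}<4k^*+2\le6k^*.$$

Use each profile for $E_{\min}$ timeslots. The lifetime $k^*E_{\min}$ satisfies both bounds.

(b) Take a hypergraph with $n$ vertices and $m\ge1$ hyperedges. For each vertex, create a sensor of energy $1$ linked to both sinks. For each hyperedge, create $n+1$ sensors of energy $K$, linked only to the sensors of its vertices. Set $M=m(n+1)$.

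A profile that contains no vertex of some hyperedge has at most $(m-1)(n+1)+n<M$ sensors. The vertices in a feasible profile therefore meet every hyperedge. Conversely, any vertex set meeting every hyperedge becomes a feasible profile when all hyperedge sensors are added.

In the first case above, the colour classes give $T_{\max}\ge K$. In the second case $T_{\max}=1$, since two timeslots would give two disjoint sets meeting every hyperedge, and hence a 2-colouring with no monochromatic hyperedge. A lifetime greater than $T_{\max}/K$ distinguishes the cases. ∎

## V. Numerical Examples

Both examples are exact calculations.

First, place the sinks at $0$ and $6$ and the sensors at $1,\dots,5$. Let $r=2$, $M=3$ and $(E_i)=(2,3,9,1,4)$. The window energies are $5,12,10,5$, and $\beta=\min\{6,5,6\}=5$. Algorithm 1 activates $\{v_1,v_3,v_4\}$ once, $\{v_1,v_3,v_5\}$ once, and $\{v_2,v_3,v_5\}$ three times.

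Second, we compare with Algorithm 2 of [1]. Place all nodes on a line within range of one another. That algorithm then activates, in each timeslot, $M$ live sensors with the largest ratios of residual to initial energy.

For an integer $q\ge1$, take $M-1$ sensors of energy $qM+1$ and $qM+1$ sensors of energy $1$, so that $N=(q+1)M$. Unused sensors have ratio $1$, and used sensors have a smaller ratio. However ties are broken, the first $q+1$ timeslots therefore use every sensor exactly once. Only $M-1$ sensors survive, so the lifetime is $q+1$. Theorem 1 gives $T_{\max}=qM+1$.

**Table II. Lifetimes in the second example**

| $M$ | $N$ | Rule of [1] | Algorithm 1 |
|---|---|---|---|
| 3 | 9 | 3 | 7 |
| 10 | 100 | 10 | 91 |

The ratio tends to $1/M$ as $q$ grows. The bound $1/2$ in [1, Theorem 3] therefore fails as stated for every $M\ge3$. The example does not bear on the asymptotic statement in [1, Theorem 2].

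## VI. Conclusion

For a line network with a common range, the maximum lifetime under connectivity and cardinality constraints is the smaller of a window bound and an energy bound, and it is attained in linear time. Unequal ranges or positive width make the problem strongly NP-hard, although three quarters of the optimum, rounded down, and asymptotic optimality remain attainable in narrow strips. On arbitrary graphs, the spread of the batteries determines the achievable ratio up to a factor of six.

It remains open whether Assumption 3 permits an approximation scheme, and whether two-dimensional networks with a common range permit a constant ratio independent of $\rho$.

## Appendix A: Proof of Lemma 1

Every profile contains the sensors of an $s_l$–$s_r$ path, so $T_{\max}\le\kappa$. In $T$ timeslots, $v_i$ is active at most $\min\{E_i,T\}$ times, so $T_{\max}\le\beta$.

The left side of (2) equals

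$$\min_{0\le h\le N}\Big(hT+\sum_{j>h}E_{(j)}\Big).$$

The terms with $h\ge M$ are at least $MT$. Hence (2) is equivalent to $(M-h)T\le\sum_{j>h}E_{(j)}$ for all $h<M$. This proves the formula and the claim for $T\le\beta$.

To avoid sorting, call an energy *low* if it is at most $\beta$, and *high* otherwise. Test (2) at the median of the unclassified energies. The outcome classifies at least half of them. If we store the sum $\sigma$ of the known low energies and the number $h$ of known high energies, each round takes time linear in the number still unclassified. The total is $O(N)$.

At the end, the left side of (2) equals $\sigma+hT$ for both $T=\beta$ and $T=\beta+1$. Thus $h<M$ and $\beta=\lfloor\sigma/(M-h)\rfloor$. ∎

## Appendix B: Proof of Lemma 2

(a) An $s_l$–$s_r$ path crosses every gap, which proves necessity.

For sufficiency, let $C$ be the component of $v_0$ in the induced graph, and let $j$ be the largest index in $C$. Fix a path in $C$ from $v_0$ to $v_j$. Each active sensor of index below $j$ is on this path or lies strictly between the ends of one of its links. By Assumption 3, it belongs to $C$. If $j\le N$, a link crossing gap $j$ would therefore add a larger index to $C$. Hence $j=N+1$, and the induced graph is connected.

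(b) Let $i<j<l$, with $v_i$ linked to $v_l$. By symmetry, assume that their distance is at most $r_i$. If the first coordinates of $v_j$ and $v_l$ differ by at most $r/2$, their squared distance is at most $r^2/4+3r^2/4=r^2$. Otherwise, the squared distance from $v_j$ to $v_i$ is at most

$$(r_i-r/2)^2+3r^2/4=r_i^2-r(r_i-r)\le r_i^2 .$$

In either case the required link exists. ∎

## Appendix C: Proof of Lemma 3

Since $U\le\kappa$, an integral flow gives $U$ paths that respect the energies. By Lemma 2(a), we may add sensors to these paths until each $v_i$ lies in exactly $\min\{E_i,U\}$ of the resulting profiles. Their total size is at least $UM$, by (2).

Put $d=\lceil U/4\rceil$ and discard the $d$ largest profiles. Let $g_i\le d$ be the number of discarded profiles containing $v_i$. We show that the remaining profiles can all be enlarged to size at least $M$, adding each $v_i$ at most $g_i$ times.

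This is a bipartite flow problem. Sensor $v_i$ has supply $g_i$ and a unit-capacity arc to each remaining profile that does not contain it. A profile $S$ with $|S|<M$ has demand $M-|S|$.

For a nonempty family $\mathcal A$ of these deficient profiles, let $a=|\mathcal A|$, and let $f_i$ count its members containing $v_i$. By the max-flow min-cut theorem, an integral solution exists if every such family satisfies $\sum_i\min\{g_i,a-f_i\}\ge aM-\sum_if_i$. Equivalently, we need

$$\sum_i\min\{f_i+g_i,a\}\ge aM. \tag{3}$$

Let $s=\sum_if_i/a<M$. The discarded profiles are the $d$ largest among the $U-a$ profiles outside $\mathcal A$. Therefore

$$\sum_ig_i\ge d\,\frac{UM-as}{U-a}=dM+\frac{da(M-s)}{U-a}. \tag{4}$$

If $a\le d$, then $\min\{f_i+g_i,a\}\ge ag_i/d$, and (3) follows from (4).

If $a>d$, then $g_i+(1-d/a)f_i$ is at most $f_i+g_i$ and at most $d+(a-d)=a$. By (4), the left side of (3) is at least

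$$dM+\frac{da(M-s)}{U-a}+(a-d)s
=aM+(M-s)\,\frac{dU-a(U-a)}{U-a}.$$

This is at least $aM$, because $a(U-a)\le U^2/4\le dU$.

The enlarged sets are profiles by Lemma 2(a), and there are $U-d=\lfloor3U/4\rfloor$ of them. ∎

## Appendix D: Proof of Lemma 4

We represent feasible profiles by paths in an acyclic digraph. Its states are triples $(j,c,Q)$ with

$$0\le c\le j\le N,\qquad Q\subseteq\{v_{j+1},\dots,v_{N+1}\},\qquad 1\le|Q|\le2 .$$

Here $c$ counts the active sensors so far, and $Q$ lists later nodes that are required to be active. The initial states are $(0,0,Q)$ with $Q$ consisting of neighbours of $v_0$. The final states are $(N,c,\{v_{N+1}\})$ with $c\ge M$. Two kinds of arcs leave $(j-1,c,Q)$:

- If $v_j\notin Q$, an arc that leaves $v_j$ asleep goes to $(j,c,Q)$.
- An arc that activates $v_j$ goes to each state $(j,c+1,Q')$ in which $Q'$ consists of $Q\setminus\{v_j\}$ and zero or more later neighbours of $v_j$.

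Consider a path from an initial state to a final state. At stage $j$, every member of $Q$ is linked to $v_0$ or to an active sensor of index at most $j$. It is also either $s_r$ or activated later. Since $Q$ is nonempty, gap $j$ is crossed. By Lemma 2(a), the path describes a feasible profile.

Conversely, given a feasible profile, choose an inclusion-minimal set of links of its induced graph that crosses all gaps. No gap is crossed three times, since among three intervals with a common point one is contained in the union of the other two. Taking $Q$ to be the right ends of the chosen links that cross gap $j$ gives a path describing the profile.

Now maximize the total flow from initial to final states, subject only to conservation and to a bound of $E_j$ on the total flow along arcs activating $v_j$. This linear program has polynomial size, and its value is at least $T_{\max}$. Path decomposition gives a fractional schedule of the same value on polynomially many profiles.

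Optimize the multiplicities of these profiles under the $N$ energy constraints, and take a basic optimal solution. It has at most $N$ positive entries, so rounding down loses less than $N$. The resulting integer lifetime is at least $T_{\max}-N+1$. ∎

## Appendix E: Proof of Lemma 5

(i) Place the ends of a gadget at $0$ and $2$. The short lane is one sensor at $1$ with range $1$. With $\delta=2/(a+2)$, the long lane has sensors at $\delta,2\delta,\dots,(a+1)\delta$, each with range $\delta$. Concatenate translates of these gadgets, and give every end the smallest of the ranges $\delta$. No link passes beyond an end.

In $q$ timeslots, the short lane is asleep at least once. That timeslot needs, and exhausts, the whole long lane. All other timeslots then need the short lane.

(ii) Fix a positive rational $w\le1/2$ not exceeding the width, and put $\varepsilon=w^2/(2a)$. The ends are $(-3/4,0)$ and $(a+7/4,0)$. The short lane consists of the $n=a+2$ points $(i,0)$, for $0\le i\le a+1$. The long lane consists of the $n+a$ points

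$$x_i=(i+i\varepsilon,\,w),\qquad y_i=(i+1+i\varepsilon,\,w),\qquad 0\le i\le a .$$

Let *column* $i$ consist of the sensors with first coordinate in $[i,i+w^2/2]$. Each column is a clique, and nonconsecutive columns are not linked. Within the gadget, each end is linked exactly to the nearest column. After concatenation, columns of different gadgets are at distance at least $3/2-1/8>1$.

Sensors in different lanes and consecutive columns have squared distance at least $(1-w^2/2)^2+w^2>1$. Long-lane sensors in columns $i$ and $i+1$ are more than $1$ apart, except for $x_i$ and $y_i$. Hence exactly two links join these columns: the short-lane link and $x_iy_i$.

The first link can be used in at most $q-1$ timeslots and the second in at most one, so both bounds are attained, in disjoint sets of timeslots. Consecutive short-lane links share a sensor of energy $q-1$, and are therefore used in the same $q-1$ timeslots. The remaining timeslot uses every link $x_iy_i$. ∎

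## Appendix F: Proof of Lemma 6

Consider only arcs carrying positive flow, and suppose that the desired node does not yet exist.

*Case 1: some terminal $B$ has exactly one incoming arc, say from $v$.* Decompose the flow into simple paths and discard any cycles. Cut each path through $v$ at $v$, and finish it with the arc to $B$. Injections are unchanged, and no outflow increases. The only terminal whose inflow can grow is $B$, which now receives the outflow of $v$, at most $1$. Thus $v$ is the desired node.

*Case 2: every terminal with positive inflow has at least two incoming arcs.* Start a walk at a node with positive outflow. Leave each nonterminal along an outgoing arc, and leave each terminal backwards along an incoming arc. Never use the same arc twice in succession.

The walk cannot get stuck. A terminal has a second incoming arc. A nonterminal entered forwards has positive outflow. A nonterminal entered backwards has a second outgoing arc, since it would otherwise be the desired node. The first repeated vertex therefore closes a cycle.

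Let $\delta$ be the least flow on a forward arc of this cycle. Subtract $\delta$ on its forward arcs and add $\delta$ on its backward arcs. Terminal inflows do not change. At a nonterminal entered forwards, inflow and outflow both fall by $\delta$. At one entered backwards, neither changes. We obtain a flow with the same injections and fewer arcs in use.

Case 2 can thus occur at most once per arc. All operations preserve a common denominator of the flow values, so the running time is polynomial. ∎

## Appendix G: Proof of Lemma 7

Put $\Phi=T_{\max}/E_{\max}$. Then $k\le4k-2\le\Phi\le N$.

**The auxiliary network.** Replace each sink by $N$ copies that inherit its links, and replace each link by two opposite arcs. Add $k$ *requests*. A request has no incoming arcs and has an arc to every copy of $s_l$.

We maintain $N$ disjoint *bags*, each either open or closed. Initially all are open, and each consists of one copy of $s_r$. Nodes outside the bags are *free*. An open bag may absorb a free node that has an arc into it. Hence every node of a bag can reach that bag's copy of $s_r$ within the bag. Write $|B|$ for the number of sensors in $B$, and call $B$ *full* if $|B|\ge M$.

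The current network consists of the free nodes and the open bags. Each open bag is contracted to a terminal, and its outgoing arcs are deleted. We allow sensors to inject at most $1/M$, requests at most $1$, and copies nothing. Let $F$ be the maximum flow value. A flow is *complete* if every free request injects $1$.

If a complete flow exists, then there is one of value $F$. Indeed, augmentation along simple paths from a common source never decreases an injection.

**The initial flows.** For each timeslot of an optimal schedule, choose a spanning tree of the active sensors and the sinks. Choose $M$ of its sensors, and send $1/(ME_{\max})$ from each to $s_r$ along the tree. Sum over the timeslots, and spread the flow at each sink evenly over its copies.

Sensor $v_i$ has outflow at most $E_i/E_{\max}\le1$ and injects at most $1/M$. Each copy carries at most $\Phi/N\le1$. Hence $F\ge\Phi$ initially.

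Alternatively, send $k/T_{\max}\le1/E_{\max}$ along the $s_l$–$s_r$ path of each tree, supplied by the requests. This gives an initial complete flow.

**The procedure.** Repeat the following while $F>0$.

1. If some full open bag can be closed so that a complete flow still exists, close it.
2. Otherwise, apply Lemma 6 to a complete flow of value $F$. It yields a free node $v$ that sends all its outflow to an open bag $B$. Let $B$ absorb $v$. If $v$ is a request, close $B$ and call it *served*.

Each iteration closes a bag or absorbs a node, so there are $O(N)$ iterations, each taking polynomial time.

**The invariant.** Give each bag the weight

$$\omega(B)=\min\{|B|/M,1\}+\mathbf 1[B\text{ is closed}].$$

We claim that a complete flow always exists, and that $F+\sum_B\omega(B)$ never decreases.

Step 1 preserves a complete flow by definition. It lowers $F$ by at most $1$ and raises one weight by $1$.

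In Step 2, contracting $v$ into $B$ leaves a complete flow of value $F-b_v$, in which the inflow of $B$ has fallen by $b_v$. There are four cases.

- If $v$ is a copy, then $b_v=0$.
- If $v$ is a request, then $b_v=1$, so $B$ has no remaining inflow. Closing it preserves the flow and raises its weight by $1$.
- If $v$ is a sensor and $B$ was not full, its weight rises by $1/M\ge b_v$.
- If $v$ is a sensor and $B$ was full, then $b_v=0$, as we now show.

Suppose that $b_v>0$ in the last case. Decompose the flow before contraction into paths, and keep only those starting at requests. The paths starting at $v$ ended at $B$, so the result is a complete flow that gives $B$ less than one unit. Complete flows with no sensor injections form a network flow polytope with integer bounds, which is integral. Minimizing the inflow of $B$ over this polytope therefore gives $0$. Step 1 could then have closed $B$, a contradiction. This proves the claim.

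At termination $F=0$ and a complete flow exists, so no request is free. Thus exactly $k$ bags are served, and

$$\sum_B\omega(B)\ge\Phi\ge4k-2. \tag{5}$$

**Forming the profiles.** Start one group with each served bag. Taking the groups in turn, add unused unserved bags until the group has at least $M$ sensors.

Every unserved closed bag is full. A group with fewer than $M$ sensors therefore contains only one closed bag and has weight less than $2$. Since each bag has weight at most $2$, every group always has weight less than $4$. If the unused bags ran out while some group was still too small, the total weight would be less than $4(k-1)+2$, contradicting (5). So all $k$ groups reach $M$ sensors.

A served bag contains a copy of $s_l$, because requests have arcs only to these copies. That copy, and every sensor of the group, reaches a copy of $s_r$ within the group. These paths avoid requests, which have no incoming arcs. Identifying the copies of each sink shows that the sensors of each group form a feasible profile. The groups are disjoint. ∎

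## References

[1] R. Du, L. Gkatzikis, C. Fischione, and M. Xiao, "On maximizing sensor network lifetime by energy balancing," arXiv:1704.08050, 2017.

[2] S. Kumar, T. H. Lai, M. E. Posner, and P. Sinha, "Maximizing the lifetime of a barrier of wireless sensors," *IEEE Trans. Mobile Comput.*, 2010.

[3] V. K. Bagaria, A. Pananjady, and R. Vaze, "Optimally approximating the coverage lifetime of wireless sensor networks," arXiv:1307.5230, 2013.

[4] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

[5] S. Baum and L. E. Trotter, Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems," in *Optimization and Operations Research*, Springer, 1978.

[6] H. Breu, *Algorithmic Aspects of Constrained Unit Disk Graphs*, Ph.D. thesis, University of British Columbia, 1996.

[7] B. Darties, N. Gastineau, and O. Togni, "Almost disjoint spanning trees: relaxing the conditions for completely independent spanning trees," arXiv:1702.08289, 2017.

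[8] A. Ene, N. Korula, and A. Vakilian, "Connected domatic packings in node-capacitated graphs," arXiv:1305.4308, 2013.

[9] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, "Balanced crown decomposition for connectivity constraints," arXiv:2011.04528, 2020.

[10] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, no. 4, 2007.

[11] M. T. Hajiaghayi, M. JafariRaviz, A. Kaviani, and S. Mohammadkhani, "Breaking the exponential barrier: the first polynomial-time algorithm for the Győri–Lovász theorem," arXiv:2608.30945, 2026.

[12] S. F. Assmann, D. S. Johnson, D. J. Kleitman, and J. Y.-T. Leung, "On a dual version of the one-dimensional bin packing problem," *J. Algorithms*, vol. 5, 1984.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

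[14] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," in *Proc. SODA*, 2015.

[15] P. Austrin, A. Bhangale, and A. Potukuchi, "Improved inapproximability of rainbow coloring," arXiv:1810.02784, 2018.
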